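# Bounded Treewidth Does Not Bound the Integrality Gap of the Multicommodity Formulation for Single Source Fixed Charge Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without variable costs, single source fixed charge network design is the Directed Steiner Tree problem, and its multicommodity relaxation is exact on Series-Parallel graphs. We show that on directed graphs of treewidth five this relaxation does not even give a constant factor bound: its gap can be $\Omega(\log\log n)$ on $n$ nodes. On graphs of pathwidth $p$, still without variable costs, the gap is at most $2(p+1)$. With variable costs and $h$ commodities, the worst gap is $\Theta(\log h)$ for every fixed pathwidth $p\ge3$.

## 1 Introduction

### 1.1 The network design problem

An instance $G=(V,A,r,M)$ consists of a directed graph $(V,A)$, possibly with parallel arcs, a root $r$ and a set of commodities $M$. Commodity $m$ has a volume $d^m\ge0$ and a demand node $s^m\ne r$ reachable from $r$. Each arc $a$ has a fixed charge $f_a\ge0$ and a variable cost $c_a\ge0$. We write $n=|V|$ and $h=|M|$. Paths are directed and simple, and $\log$ is the logarithm in base two.

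A node is *reached* in a set of arcs $Y$ if $Y$ contains a path from $r$ to it. The set $Y$ is a *network* if every demand node is reached. A solution is a network $Y$ together with an $r$–$s^m$ path $P^m\subseteq Y$ for each commodity. Its cost is

$$f(Y)+\sum_{m\in M}d^m c(P^m).$$

Let $W_G$ be the least cost of a solution. When $c=0$, this is the Directed Steiner Tree problem.

### 1.2 The multicommodity relaxation

The relaxation has a design vector $y$ and one flow vector $z^m$ per commodity:

$$\begin{array}{llll}(LP)\qquad Z_G=&\min& fy+\sum_{m\in M}d^m\,cz^m\\ &\text{s.t.}& z^m \text{ is a unit flow from } r\text{ to } s^m&(m\in M)\\ &&0\le z^m\le y&(m\in M).\end{array}$$

We have $Z_G\le W_G$, and $Z_G=0$ only if $W_G=0$. The *gap* of an instance with $Z_G>0$ is $W_G/Z_G$. In [RW93], the projection of this formulation onto the natural variables is described by the dicut collection inequalities. The gap therefore also measures what can be obtained from all these inequalities.

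Without variable costs, (LP) is equivalent to the directed cut relaxation, and it is exact on Series-Parallel graphs [PLG85, Goe94]. In [Sch94a], Schaffers proves exactness with variable costs for a family of Series-Parallel instances, as a step towards all Series-Parallel graphs. That work belongs to a wider study [Sch94b] of the links between bounded decomposability and polyhedral characterizations. Series-Parallel graphs are the graphs of treewidth at most two. The question behind the present paper is whether, for larger widths, the gap is at least bounded by a function of the width.

For the Directed Steiner Tree problem on general graphs, the gap can be $\Omega(\sqrt h)$ [ZK02] and $n^{\Omega(1)}$ [LL22]. For graphs excluding a fixed minor, the known results are upper bounds. In [FM23], the gap is shown to be bounded on quasi-bipartite instances of this kind. In [CJK+24], it is shown to be $O(\log^2h)$ on planar graphs. To our knowledge, no unbounded gap was known on any class excluding a fixed minor.

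With variable costs, the worst gap on undirected graphs of unrestricted width is $\Theta(\log h)$. The upper bound is in [CKN01] and the lower bound is in [GH26].

### 1.3 The classes of instances

A *tree decomposition* of $(V,A)$ is a tree whose vertices are subsets of $V$, called *bags*. The two ends of each arc must lie in a common bag, and the bags containing any given node must form a non-empty subtree. A *path decomposition* is a tree decomposition whose tree is a path. The width of a decomposition is the largest size of a bag minus one. The *treewidth* and the *pathwidth* are the least widths of decompositions of the two kinds.

Our main result answers the question above in the negative.

**Theorem 1 (Unbounded Gap)** *There are instances of treewidth at most $5$, with $c=0$ and with $n$ arbitrarily large, such that*

$$W_G>\tfrac18(\ln\ln n)\,Z_G.$$

These graphs have no $K_7$ minor. So the constant bound of [FM23] does not extend to all instances excluding a fixed minor. The gap also remains unbounded when directed cycles are forbidden.

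**Theorem 2 (Unbounded Gap (Acyclic graphs))** *There are acyclic instances of treewidth at most $7$, with $c=0$ and with $n$ arbitrarily large, whose gap is $\Omega(\log\log n/\log\log\log n)$.*

For decompositions along a path the answer is positive, provided there are no variable costs.

**Theorem 3 (Fixed Charges Only)** *Let $G$ have pathwidth $p$ and treewidth $w$, and let $c=0$. Then*

$$W_G\le2(p+1)\,Z_G\qquad\text{and}\qquad W_G\le 2(w+1)(\lfloor\log h\rfloor+1)\,Z_G.$$

With variable costs the gap is unbounded already at width three. For fixed pathwidth we determine its order.

**Theorem 4 (Variable Costs)**

*(a) If $G$ has pathwidth $p$ and treewidth $w$, then*

$$W_G\le40(p+1)(\lceil\log h\rceil+1)\,Z_G\qquad\text{and}\qquad W_G\le40(w+1)(\lceil\log h\rceil+1)^2\,Z_G.$$

*(b) For every power of two $h\ge4$, there is a planar acyclic instance of pathwidth at most $3$, with $h$ commodities, whose gap is at least $\frac16\log h$.*

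The table sums up the resulting bounds on the worst gap. The bounds in its last column do not match.

| | fixed pathwidth $\ge3$ | fixed treewidth $\ge5$ |
|---|---|---|
| fixed charges only | $\Theta(1)$ | $\Omega(\log\log h)$ and $O(\log h)$ |
| with variable costs | $\Theta(\log h)$ | $\Omega(\log h)$ and $O(\log^2h)$ |

Theorems 3 and 4 are proved in section 2. Theorems 1 and 2 are proved in section 3, which can be read independently.

## 2 The gap along a path decomposition

### 2.1 Narrow decompositions

A path decomposition $X_1,\dots,X_b$ is *$k$-narrow* if every demand node lies in some bag with at most $k$ nodes. The other bags may be large. An instance of pathwidth $p$ has a $(p+1)$-narrow decomposition.

**Lemma 1** *A graph of treewidth at most $w$ with at most $h$ demand nodes has a $k$-narrow path decomposition with $k=(w+1)(\lfloor\log h\rfloor+1)$.*

*Proof of lemma 1*

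We use induction on $h$. By the separator property of tree decompositions [RS86], there is a set $S$ of at most $w+1$ nodes whose removal leaves at most $h/2$ demand nodes in each component. Take a single bag for each component without demand nodes, and apply induction to the other components. Concatenate these decompositions, append an empty bag, and add $S$ to every bag. □

In subsections 2.2 and 2.3 we fix a $k$-narrow decomposition and a rational optimal solution $(y,z)$ of (LP). For each commodity $m$ we choose an index $i(m)$ with $s^m\in X_{i(m)}$ and $|X_{i(m)}|\le k$. These indices are called *marked*.

Let $R$ be a set of nodes containing $r$. An *$R$-path* is a path with at least one arc, whose first node is in $R$ and whose other nodes are not. Its *span* is the set of indices $i$ such that it meets $X_i\setminus R$. The span is an interval, because the nodes after the first form a connected set.

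Suppose that $s^m\notin R$. Decompose $z^m$ into paths and cycles, and keep of each path only the part starting at its last node in $R$. This gives a random $R$-path ending at $s^m$, which contains each arc $a$ with probability at most $y_a$.

### 2.2 Fixed charges only

**Lemma 2** *For every set $R$ containing $r$, there is a family of $R$-paths, of total fixed charge at most $2fy$, whose spans cover the set $\{i(m):s^m\notin R\}$.*

*Proof of lemma 2*

Treat $R$ as a single source, delete the arcs with head in $R$, and use $y$ as capacities. For an index $i$, let $U_i^-$ and $U_i^+$ be the sets of nodes outside $R$ that occur only in bags before $X_i$ and only in bags after $X_i$ respectively. No arc joins $U_i^-$ and $U_i^+$. The sets

$$T_i=(X_i\setminus R)\cup U_i^+$$

satisfy $T_1\supseteq\dots\supseteq T_b$. Let $\varphi_i$ be the maximum value of a flow from $R$ to $T_i$.

There is a single flow that delivers $\varphi_i$ to $T_i$ for every $i$. To construct it, augment towards $T_b$ as long as possible, then towards $T_{b-1}$, and so on. An augmentation never decreases the net inflow of a node outside $R$, so the earlier values are preserved. Decompose this flow into weighted $R$-paths and discard the cycles. Call the resulting family $\mu^+$. Its weighted fixed charge is at most $fy$.

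Let $\varepsilon_i$ be the total capacity of the arcs from $R$ to $U_i^+$. An $R$-path that ends in $T_i$ and misses $X_i\setminus R$ must begin with one of these arcs. So the paths of $\mu^+$ whose span contains $i$ have total weight at least $\varphi_i-\varepsilon_i$.

Now let $i=i(m)$ with $s^m\notin R$. Let $\theta$ be the probability that the second node of the random $R$-path of commodity $m$ is not in $U_i^+$. In that event the path ends in $T_i$ and uses no arc from $R$ to $U_i^+$. These arcs can therefore be saturated in addition, which gives

$$\varphi_i\ge\theta+\varepsilon_i.$$

Hence $\mu^+$ covers $i$ with weight at least $\theta$.

Reversing the order of the bags gives a second family $\mu^-$. It covers $i$ with weight at least the probability that the second node is not in $U_i^-$, and this probability is at least $1-\theta$.

Thus $\mu^++\mu^-$ is a fractional cover of the required indices by intervals, of cost at most $2fy$. Interval matrices are totally unimodular, so there is an integral cover of no greater cost. □

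*Proof of theorem 3*

Start with $R=\{r\}$ and $Y=\emptyset$. In each round, add the paths of lemma 2 to $Y$ and add their nodes to $R$. All nodes of $R$ are then reached in $Y$.

As long as $s^m\notin R$, every round adds to $R$ a new node of $X_{i(m)}$. So $Y$ is a network after at most $k$ rounds, and $W_G\le2kZ_G$. Take $k=p+1$, or the value given by lemma 1. □

### 2.3 Variable costs

Let $\ell_m=cz^m$. If $\ell_m>0$, let $L_m$ be the least number of the form $2^j$ ($j\in\mathbb Z$) with $L_m\ge2\ell_m$. Otherwise let $L_m=0$. In both cases $L_m\le4\ell_m$.

Assign each arc to one index whose bag contains its head. Every arc of an $R$-path is then assigned to an index of its span. For a set of indices $I$, let $\omega(I)$ be the sum of $f_ay_a$ over the arcs assigned to $I$. For an $R$-path $P$, put

$$\psi(P)=\omega(\operatorname{span}P)+fy/h,\qquad\text{and let}\qquad\Lambda=8(\lceil\log h\rceil+1).$$

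**Lemma 3** *If $r\in R$ and $s^m\notin R$, there is an $R$-path $P$ ending at $s^m$ such that*

$$c(P)\le L_m\qquad\text{and}\qquad f(P)\le\Lambda\,\psi(P).$$

*Proof of lemma 3*

The random $R$-path $P$ of commodity $m$ satisfies $\mathbb E\,c(P)\le\ell_m$. Condition on the event $c(P)\le2\ell_m$, which has probability at least $1/2$. Each arc $a$ now belongs to $P$ with probability at most $2y_a$. If $fy=0$, then $f(P)=0$ and we are done.

Otherwise let $\psi_j=2^jfy/h$, and let $E_j$ be the event $\psi_{j-1}\le\psi(P)\le\psi_j$. Since $fy/h\le\psi(P)\le2fy$, one of the events $E_j$ with $1\le j\le\lceil\log h\rceil+1$ always occurs.

The spans occurring in $E_j$ all contain $i(m)$. Their union $I$ is therefore the union of at most two of them, and $\omega(I)\le2\psi_j$. It follows that

$$\mathbb E\Big[\frac{f(P)}{\psi(P)}\,\mathbf 1_{E_j}\Big]\le\frac{2\,\omega(I)}{\psi_{j-1}}\le8.$$

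Summing over $j$ shows that $f(P)/\psi(P)$ has expectation at most $\Lambda$. □

*Proof of theorem 4(a)*

Start with $R=\{r\}$ and $Y=\emptyset$, and treat the distinct values $L$ of the numbers $L_m$ in increasing order. While some commodity has $L_m=L$ and $s^m\notin R$, perform the following round.

Take the path of lemma 3 for each such commodity. Keep an inclusionwise minimal subfamily whose spans cover the marked indices of these commodities. Add the kept paths to $Y$ and their nodes to $R$.

As in the proof of theorem 3, each value $L$ takes at most $k$ rounds. A round increases by at most $L$ the largest $c$-distance in $Y$ from $r$ to a node of $R$. So $Y$ finally contains an $r$–$s^m$ path of length at most

$$k(L_m+L_m/2+L_m/4+\cdots)\le8k\ell_m.\tag{1}$$

We now bound $f(Y)$. Among three intervals with a common index, one lies in the union of the other two. By minimality, each index is therefore in at most two kept spans per round.

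A marked index is in a kept span in at most $k$ rounds altogether, since in each such round a new node of its bag enters $R$. Every kept span contains a marked index. If it also contains an unmarked index $j$, it contains the nearest marked index on one side of $j$. So every index is in a kept span in at most $2k$ rounds.

Finally, at most one path is ever kept for each commodity. Summing over the kept paths, we obtain

$$f(Y)\le\Lambda\sum_P\psi(P)\le\Lambda(4k+1)fy\le5k\Lambda\,fy.\tag{2}$$

By (1) and (2), $W_G\le5k\Lambda Z_G$. Take $k=p+1$, or the value given by lemma 1. □

### 2.4 A matching lower bound

*Proof of theorem 4(b)*

Write $h=2K$ with $K=2^J$. The graph contains $r$ and a path $t_1,t_2,\dots,t_{4K}$. For each $i\in\{1,\dots,4K\}$ it also contains a separate path

$$Q_i=(u_{i,1},v_{i,1},u_{i,2},v_{i,2},\dots,u_{i,K},v_{i,K}).$$

The arcs $(u_{i,l},v_{i,l})$ are *charged*: they have fixed charge $1$.

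For every $i$ and every order $g\in\{0,\dots,J\}$, split $\{1,\dots,K\}$ into consecutive intervals of size $2^g$. For each such interval $\{l,\dots,l'\}$, add an *entry* arc $(r,u_{i,l})$ and an *exit* arc $(v_{i,l'},t_i)$. Both have *deadline*

$$\delta=i+2^{g+1}-2$$

and variable cost $h^{-2\delta}$. All costs not mentioned are zero.

The commodities are $j=2K+1,\dots,4K$, with demand node $t_j$ and volume $h^{2j-1}$. On an arc of deadline $\delta$, commodity $j$ pays at most $1/h$ if $j\le\delta$, and at least $h$ if $j>\delta$.

*The graph.* It is clearly acyclic. The path $Q_i$, with its entries on one side and its exits on the other, can be drawn in the plane with $r$ and $t_i$ on the outer face. Substituting these drawings for the spokes $rt_i$ of a fan shows that the graph is planar.

For a path decomposition of width $3$, take for each $i$ in turn the bags made of $r$, $t_i$ and two consecutive nodes of $Q_i$. Separate consecutive groups by the bags $\{r,t_i,t_{i+1}\}$.

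*The relaxation.* Fix a commodity $j$. For each $g\in\{0,\dots,J\}$, there are $2^g$ indices $i$ with

$$2^g\le j-i+1\le2^{g+1}-1.$$

For each of them, the $K/2^g$ intervals of order $g$ give $r$–$t_j$ paths through $Q_i$ whose deadlines are at least $j$. This makes $(J+1)K$ paths, no two of which share a charged arc. Split commodity $j$ equally among them.

We may then take $y_a=1/((J+1)K)$ on the $4K^2$ charged arcs, and each commodity pays a variable cost of at most $2/h$. Hence

$$Z_G\le\frac{2h}{\log h}+2\le\frac{3h}{\log h}.$$

*The solutions.* Consider a solution of cost less than $h$. In it, no commodity $j$ uses an arc of deadline less than $j$. Let $n_i$ be the number of charged arcs of $Q_i$ in its network.

Commodity $j$ uses an entry, a part of one path $Q_i$ with $i\le j$, and an exit. Let $g$ be the smaller of the orders of the entry and the exit. The number of charged arcs between them is a positive multiple of $2^g$, so

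$$i\le j\le i+2^{g+1}-2\le i+2n_i-2.$$

Thus $Q_i$ serves at most $2n_i$ commodities, and $\sum_in_i\ge h/2$. We conclude that $W_G\ge h/2\ge\frac16(\log h)Z_G$. □

### 2.5 Comments

The flow in lemma 2 is a lexicographically maximum flow, as in [Meg74]. Discarding the long paths in lemma 3 is the filtering technique of [LV92]. The simulation of deadlines, or priorities, by variable costs comes from [CGNS08].

Nested attachments to a single charged path are used in [GH26], where the single path is credited to a construction of Gupta. In subsection 2.4 we use many charged paths with staggered deadlines, all feeding one collecting path. This keeps the pathwidth at three.

## 3 Proof of Unbounded Gap

Throughout this section $c=0$.

### 3.1 Methodology

We obtain the fixed charges from a standard separation argument.

**Criterion 1 (Sufficient condition)** *Let $(y,z)$ be feasible for (LP) and let $\alpha>0$. Suppose that no random network $Y$ satisfies $\Pr(a\in Y)\le\alpha y_a$ for all arcs $a$. Then there are fixed charges $f\ge0$ for which $W_G>\alpha Z_G$.*

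Indeed, the hypothesis says that $\alpha y$ lies outside the dominant of the convex hull of the characteristic vectors of networks. A separating hyperplane gives $f\ge0$ such that $f(Y)>\alpha fy\ge\alpha Z_G$ for every network $Y$.

We first build graphs in which different nodes receive flows of very different values. A *gadget of scale $N$* is a directed graph $\Gamma$ with the following data:

- a root $r$ with no entering arc;
- a partition of the arcs into *thin* arcs and *free* arcs;
- a set $O$ of *outputs*, not containing $r$, with integer values $1\le\kappa_o\le N$ for $o\in O$.

A flow is *admissible* if it is at most $1$ on every thin arc. We require that, for each output $o$ separately, there is an admissible flow of value $\kappa_o$ from $r$ to $o$.

The gadget has *defect $D$* if the following holds for every $q\ge0$. Whenever a random set of arcs $Y$ contains each thin arc with probability at most $q$, some output $o$ satisfies

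$$\Pr(o\text{ is reached in }Y)\le\frac{\kappa_o\,q}{D}.\tag{3}$$

In checking this property we may assume that $Y$ contains all free arcs.

### 3.2 Scheme of the proof

#### 3.2.1 Step 1

We show that the defect can be arbitrarily large at bounded treewidth. Let $H_j=1+\frac12+\dots+\frac1j$.

**Lemma 4** *For every $N\ge2$ there is a gadget $\Gamma$ of scale $N$ and defect $H_{N-1}/2$, with $2^{N+1}+1$ nodes, such that $\Gamma-r$ has treewidth at most $3$.*

**Lemma 5** *For every $J\ge2$ there is an acyclic gadget $\Gamma$ of scale $J^J$ and defect $J/3$, with at most $4J^{J^2}$ nodes, such that $\Gamma-r$ has treewidth at most $5$.*

#### 3.2.2 Step 2

A defect is not yet a gap, because an output of small value cannot serve as a demand node. We add up the outputs of many copies of a gadget until their values reach $N$. This increases the treewidth by at most two.

**Lemma 6** *Let $\Gamma$ be a gadget of scale $N$ and defect $D$ with $\nu$ nodes, such that $\Gamma-r$ has treewidth at most $w$, where $w\ge1$. Then there is an instance $G$, whose arcs are partitioned into thin and free arcs, with the following properties.*

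*(a) It has treewidth at most $w+2$ and satisfies $\nu\le n\le2\nu^N$. It is acyclic if $\Gamma$ is.*

*(b) The vector $y$ equal to $1/N$ on thin arcs and to $1$ on free arcs extends to a feasible solution of (LP).*

*(c) For every random network, some thin arc belongs to it with probability greater than $D/(2N)$.*

### 3.3 Structure of the blocks

A *block* has a level and an ordered pair of *poles* $(u,v)$. A block of level $0$ is a single thin arc $(u,v)$. A block $B$ of level $k\ge1$ is made of

- a block $B'$ of level $k-1$ with poles $(e,o)$;
- a block $B''$ of level $k-1$ with poles $(o,v)$, sharing only the node $o$ with $B'$;
- a new node $u$ and the three free arcs $(u,e)$, $(v,e)$, $(o,u)$.

Its poles are $(u,v)$, and we write $o(B)$ for its node $o$. It can be pictured as the chain

$$u\longrightarrow e\xrightarrow{\ B'\ }o\xrightarrow{\ B''\ }v$$

with the two backward arcs $(v,e)$ and $(o,u)$. A block of level $k$ has $2^{k+1}$ nodes.

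The gadget $\Gamma$ of lemma 4 consists of a block of level $N$, the root $r$, and a free arc from $r$ to the second pole of this block. From now on a block means one of the blocks occurring in this recursive construction. Each of them meets the rest of $\Gamma$ only at its poles.

The outputs are the nodes $o(B)$ for the blocks $B$ of level at least $1$. They are distinct. The value of $o(B)$ is the level of $B$.

**Lemma 7** *For every block $B$ of level $k\ge1$, there is an admissible flow of value $k$ from $r$ to $o(B)$.*

*Proof of lemma 7*

By induction, every block contains a path from its first pole to its second pole.

Next, a block of level $k$ carries an admissible flow of value $k$ from its second pole to its first pole. This is trivial for $k=0$. For $k\ge1$, send $k-1$ units from $v$ to $o$ through $B''$, and one more unit along $(v,e)$ and a path of $B'$. This is an admissible flow of value $k$ from $v$ to $o(B)$ inside $B$. The free arc $(o,u)$ carries it on to $u$.

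It remains to show that, for every block $B$ of level $k$, there is an admissible flow of value $k$ from $r$ to the second pole of $B$ that uses no arc of $B$. For the block of level $N$, use the arc leaving $r$. Suppose that we have such a flow for $B$, and scale it down to the value $k-1$. It is then suitable for $B''$. Continued from $v$ to $o$ through $B''$, it is suitable for $B'$. □

For a block $B$ of level $k\ge1$, define the blocks $F_0(B),\dots,F_{k-1}(B)$ by

$$F_{k-1}(B)=B',\qquad F_j(B)=F_j(B'')\quad(0\le j\le k-2).$$

The block $F_j(B)$ has level $j$ and is contained in $B$.

**Lemma 8** *Let $B$ be a block of level $k$.*

*(a) Every path in $B$ from its first pole to its second pole contains all thin arcs of $B$.*

*(b) If $k\ge1$, every path in $\Gamma$ from $r$ to $o(B)$ contains all thin arcs of one of the blocks $F_0(B),\dots,F_{k-1}(B)$.*

*Proof of lemma 8*

(a) The case $k=0$ is trivial, so let $k\ge1$. The only arc of $B$ leaving $u$ is $(u,e)$. Every arc of $B$ leaving the node set of $B'$ has tail $o$. Every arc of $B$ entering the node set of $B''$ has head $o$. So the path consists of $(u,e)$, an $e$–$o$ path in $B'$ and an $o$–$v$ path in $B''$. Apply induction.

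(b) After its last visit to a pole of $B$, the path stays in $B$. It is thus enough to treat paths in $B$ from a pole to $o$, and we do so by induction on $k$.

If such a path visits $e$, its part from $e$ to $o$ lies in $B'=F_{k-1}(B)$, and (a) applies.

Otherwise it starts at $v$ and stays in $B''$. Its last arc enters $o$, the first pole of $B''$. A block of level $0$ has no arc entering its first pole, so $k\ge2$. The only arc of $B''$ entering its first pole has tail $o(B'')$. The path therefore contains a path in $B''$ from the pole $v$ to $o(B'')$, and induction applies. □

### 3.4 Proof of step 1

We use twice the following form of the union bound. If an event $E$ is contained in each of the events $E_1,\dots,E_l$, then

$$\Pr(E_1\cup\dots\cup E_l)\le\Pr(E)+\sum_{i=1}^l\big(\Pr(E_i)-\Pr(E)\big).\tag{4}$$

*Proof of lemma 4*

By lemma 7, $\Gamma$ is a gadget of scale $N$. Take the bag $\{u,e,o,v\}$ for each block of positive level and the bag $\{u,v\}$ for each block of level $0$. Join the bag of $B$ to those of $B'$ and $B''$. This is a tree decomposition of $\Gamma-r$ of width $3$.

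Let $Y$ be a random set containing each thin arc with probability at most $q$, and put

$$\eta=\min_{o\in O}\ \Pr(o\text{ is reached in }Y)/\kappa_o.$$

Let $E(B)$ be the event that all thin arcs of $B$ belong to $Y$. Let $\pi_k$ be the largest value of $\Pr(E(B))$ over the blocks of level $k$, and let

$$S_k=\pi_0+\dots+\pi_{k-1}.$$

Note that $\pi_k\le q$ for every $k$.

Let $2\le k\le N$, and choose a block $B$ of level $k$ with $\Pr(E(B))=\pi_k$. By lemma 8(b), the node $o(B)$ is reached only if one of the $k$ events $E(F_j(B))$ occurs. Each of these events contains $E(B)$. So (4) gives

$$\eta k\le S_k-(k-1)\pi_k=kS_k-(k-1)S_{k+1}.$$

Dividing by $k(k-1)$, we get

$$\frac{\eta}{k-1}\le\frac{S_k}{k-1}-\frac{S_{k+1}}{k}.\tag{5}$$

The sum of (5) over $k=2,\dots,N$ telescopes, and gives

$$\eta\,H_{N-1}\le S_2\le2q.$$

This is (3) with $D=H_{N-1}/2$. □

The acyclic gadget uses nested attachments to a single path, as in the constructions recalled in subsection 2.5. Capacities take over the role played there by priorities.

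*Proof of lemma 5*

A *cell* has a level, two poles $(u,v)$ and a *hub* $x$. A cell of level $0$ is a thin arc $(u,v)$ together with an isolated hub. For $k\ge1$, put $l=J^k$. A cell $C$ of level $k$ is made of

- cells $C_1,\dots,C_l$ of level $k-1$, with poles $(u_i,v_i)$, which are disjoint except for a common hub $x'$;
- a new hub $x$ and $J^{k-1}$ parallel thin arcs from $x$ to $x'$;
- a new node $o$, which is an output of value $J^k$;
- the free arcs $(x,u_i)$ and $(v_i,o)$ for $1\le i\le l$, and $(v_i,u_{i+1})$ for $1\le i<l$.

Its poles are $(u_1,v_l)$. The *line* of a cell of level $0$ is its arc. The line of $C$ is the path obtained by joining the lines of $C_1,\dots,C_l$ with the arcs $(v_i,u_{i+1})$. The gadget is a cell of level $J$ with hub $r$.

*The graph.* Listing the hubs by decreasing level, then the nodes of the whole line in order, then the outputs, shows that it is acyclic. There are $J^{J(J+1)/2}$ cells of level $0$ and fewer cells of positive level. Apart from $r$, each cell accounts for two nodes: $u$ and $v$ at level $0$, and $x'$ and $o$ otherwise. This gives the bound on the number of nodes.

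We build by induction a tree decomposition of each cell, with a first bag containing its poles and its hub. At level $0$ one bag suffices. For $C$ as above, take the path of bags made of $\{x,x',o,v_l\}$ and two consecutive nodes of the sequence $u_1,v_1,\dots,u_l,v_l$. Attach the first bag of $C_i$ to the bag of the pair $u_i,v_i$. The width is at most $5$.

*The flows.* The hub of a cell of level $k$ can receive $J^k$ units from $r$ along the arcs between hubs. Sending one unit along the line of each $C_i$ brings them to its output. So we have a gadget of scale $J^J$.

*The defect.* Let $Y$, $q$ and $\eta$ be as in the previous proof. Let $E(C)$ be the event that the line of $C$ is contained in $Y$. Let $\pi_k\le q$ be the largest value of $\Pr(E(C))$ at level $k$.

A path from $r$ to the output of $C$ passes through hubs, follows a part of the whole line up to some $v_i$, and ends with $(v_i,o)$. Every arc from a hub to a node of the line of $C_i$, other than $u_i$, belongs to $C_i$. Its tail can only be reached through $x'$. So the path either visits $x'$ or contains the line of $C_i$.

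If $C$ has level $k$, the node $x'$ is reached with probability at most $J^{k-1}q$. Choosing $C$ with $\Pr(E(C))=\pi_k$ and using (4), we get

$$\eta J^k\le J^{k-1}q+\pi_k+J^k(\pi_{k-1}-\pi_k).$$

Hence $\eta\le2q/J+\pi_{k-1}-\pi_k$. Summing over $k=1,\dots,J$ gives $J\eta\le3q$. □

### 3.5 Proof of step 2

Which output satisfies (3) depends on the distribution of the network. We therefore prepare a fresh copy of the gadget for every possible sequence of choices, in the manner of an adversary argument for online algorithms.

*Proof of lemma 6*

For a word $\sigma=o_1\dots o_j$ over the alphabet $O$, let $\kappa(\sigma)=\kappa_{o_1}+\dots+\kappa_{o_j}$. Call $\sigma$ *open* if $\kappa(\sigma)<N$. The empty word $\emptyset$ is open, and so is every prefix of an open word.

Start with the root $r$ and a node $t_\emptyset$. For every open word $\sigma$, add

- a copy $\Gamma_\sigma$ of $\Gamma$ with its root identified with $r$, in which the copy of output $o$ is written $o_\sigma$;
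- for each $o\in O$, a node $t_{\sigma o}$ and the two free arcs $(t_\sigma,t_{\sigma o})$ and $(o_\sigma,t_{\sigma o})$.

The demand nodes are the nodes $t_{\sigma o}$ such that $\sigma$ is open and $\sigma o$ is not. No arc enters $t_\emptyset$.

(a) For each open $\sigma$, take a tree decomposition of $\Gamma_\sigma-r$ of width at most $w$, and add $r$ and $t_\sigma$ to all its bags. For each $o\in O$, attach the bag

$$\{r,t_\sigma,o_\sigma,t_{\sigma o}\}$$

to a bag containing $o_\sigma$. If $\sigma o$ is open, attach the decomposition built for $\sigma o$ to this new bag. The result is a tree decomposition of width at most $w+2$.

Open words have at most $N-1$ letters, so there are at most $(|O|+1)^{N-1}\le\nu^{N-1}$ of them. Each contributes at most $2\nu-2$ nodes. This gives $n\le2\nu^N$, and $n\ge\nu$ is clear.

Every arc leaving a node $t_\sigma$ leads to the node of a longer word, and no arc enters $r$. So every directed cycle lies in one copy of $\Gamma$.

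(b) Let $t_\sigma$ be a demand node, with $\sigma=o_1\dots o_j$. For each $i$, send an admissible flow of value $\kappa_{o_i}$ to the copy of $o_i$ in $\Gamma_{o_1\dots o_{i-1}}$, and continue it along free arcs to $t_\sigma$. These $j$ copies of $\Gamma$ have no arc in common. The sum is therefore an admissible flow of value $\kappa(\sigma)\ge N$.

Divide this flow by $\kappa(\sigma)$ and remove its cycles. The resulting unit flow is at most $1/N$ on thin arcs and at most $1$ on free arcs.

(c) Suppose that a random network $Y$ contains each thin arc with probability at most $q=D/(2N)$. Every path from $r$ to a node of $\Gamma_\sigma$ lies in $\Gamma_\sigma$. So (3), applied to the arcs of $Y$ in $\Gamma_\sigma$, gives for each open word $\sigma$ an output $o$ with

$$\Pr(o_\sigma\text{ is reached in }Y)\le\frac{\kappa_o}{2N}.$$

The node $t_{\sigma o}$ is entered only from $t_\sigma$ and $o_\sigma$. For this output we thus have

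$$\Pr(t_{\sigma o}\text{ is reached})\le\Pr(t_\sigma\text{ is reached})+\frac{\kappa_o}{2N}.\tag{6}$$

Start from the empty word, whose node is never reached, and append such outputs until the word is no longer open. We arrive at a demand node $t_\sigma$ with $\kappa(\sigma)\le2N-1$. By (6),

$$\Pr(t_\sigma\text{ is reached})\le\frac{\kappa(\sigma)}{2N}<1.$$

This is impossible, since every network reaches $t_\sigma$. □

### 3.6 Proof of Unbounded Gap

By criterion 1 with $\alpha=D/2$, the instance of lemma 6 has fixed charges for which $W_G>\frac D2Z_G$.

*Proof of theorem 1*

Apply lemma 6 to the gadget of lemma 4, with $N\ge3$. The instance has treewidth at most $5$, and

$$2^{N+1}<n\le2\,(2^{N+2})^N=2^{(N+1)^2}.$$

Hence $\ln\ln n\le2\ln(N+1)$. We also have $H_{N-1}\ge\ln(N+1)$, since this holds for $N=3$ and the difference increases with $N$. The gap is therefore greater than

$$\tfrac14H_{N-1}\ge\tfrac18\ln\ln n.\qquad\square$$

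*Proof of theorem 2*

Apply lemma 6 to the gadget of lemma 5. The instance is acyclic, has treewidth at most $7$, and has gap greater than $J/6$. From $n\le2\,(4J^{J^2})^{J^J}$ we get $\log\log n=O(J\log J)$. Hence $J=\Omega(\log\log n/\log\log\log n)$. □

The construction also has a statement without costs.

**Corollary 1 (Packing)** *For every $N\ge3$ there is an instance of treewidth at most $5$ in which every demand node can be reached from $r$ by $N$ arc-disjoint paths, while every fractional packing of networks under unit arc capacities has value less than $4N/\ln(N+1)$.*

*Proof of corollary 1*

In the instance of theorem 1, replace each free arc by $N$ parallel arcs. Lemma 6(b) and the integrality of maximum flows give the paths. A fractional packing of value $\tau>0$ defines a random network containing each thin arc with probability at most $1/\tau$. By lemma 6(c), $1/\tau>H_{N-1}/(4N)$. □

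Multicast with network coding achieves the rate $N$ in such a graph [ACLY00]. So the advantage of coding over routing, which is related to the gap in [AC04], is unbounded on directed graphs of treewidth five.

## 4 Conclusions

The exactness of the multicommodity relaxation for Steiner arborescences on Series-Parallel graphs has no constant factor counterpart on graphs of bounded treewidth. It does have one on graphs of bounded pathwidth. Variable costs destroy this last property already at pathwidth three, and the loss at any fixed pathwidth from three on is of order $\log h$.

Several questions remain open for the Directed Steiner Tree problem. We do not know whether the gap is bounded at treewidth three or four, or on planar graphs. At fixed treewidth five or more, we have only placed it between $\log\log h$ and $\log h$. With variable costs and fixed treewidth three or more, the corresponding range is from $\log h$ to $\log^2h$.
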